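# The least degree of a certificate for generic controllability of linear differential-algebraic systems

Claude

*Autonomous unpublished manuscript*

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb N$ | $\{0,1,2,\dots\}$ |
| $x_+$ | $\max\{x,0\}$ |
| $\lvert a\rvert$ | the sum of the entries of $a\in\mathbb N^q$ |
| $(1^n,0^m)$ | $n$ ones followed by $m$ zeros |
| $\Sigma_{\ell,n,m}$ | $\mathbb R^{\ell\times n}\times\mathbb R^{\ell\times n}\times\mathbb R^{\ell\times m}$, where $\ell,n,m\ge1$ |
| $R$ | the graded ring $\mathbb C[s,t]$ |
| $H_j$ | the forms of degree $j$ in $R$, with $H_j=\{0\}$ for $j<0$ |

## 1 Introduction

The objects of this paper are the differential-algebraic systems

$$\tfrac{\mathrm d}{\mathrm dt}(Ex)=Ax+Bu,\qquad (E,A,B)\in\Sigma_{\ell,n,m},\tag{1.1}$$

and the set $S$ of those triples that are controllable, or stabilizable, in one of the senses of [BR13]. In the terminology of Wonham [Won85], $S$ is generic if some nonzero polynomial vanishes on its complement $S^c$. We call such a polynomial a *certificate*, because every system at which it is nonzero belongs to $S$.

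Kirchhoff [Kir20], and then Ilchmann and Kirchhoff [IK21], determined the formats in which a certificate exists. We ask how small its degree can be. For $\ell=n$, the resultants used in [Kir20, Proposition 3.14] have degree at least $n^2$, however large $m$ is. We show that this can be lowered to $n\lceil n/m\rceil$ and no further.

For general formats put $k=n+m-\ell$. If $k>0$, let $S$ refer to complete, strong or behavioural controllability or stabilizability. If $k<0$, let it refer to one of the two behavioural concepts. In the remaining cases these six properties are not generic [Kir20]. We prove that the least degree of a certificate is

$$\ell\left\lceil \frac nk\right\rceil\quad\text{if }k>0,\qquad\qquad (n+m)\left\lceil \frac n{\lvert k\rvert}\right\rceil+n\quad\text{if }k<0.\tag{1.2}$$

We also solve the problem for each individual system. The least degree of a certificate that is nonzero at a given triple is obtained from (1.2) by replacing the ceiling with the *index* of the triple (Definition 3.1). For $E=I_n$ this is the usual controllability index.

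The second section contains the definitions. The third section treats the rank condition from which [Kir20] derives its results: a $p\times q$ polynomial matrix, $p\le q$, is to have rank at least $d$ at every point.

- For $d=p<q$ we find the least degree exactly, provided the degree bounds of the entries depend only on the column or only on the row.
- For a common degree bound $g\ge1$ and any $1\le d\le p$ with $d<q$, we find it up to a factor smaller than $2$.
- For square pencils and $1\le d<q$ we find it exactly. It is twice the extremal number of edges in the independent set form of Turán's theorem.

In the fourth section we prove (1.2) for controllability. For $k>0$ we also find the degree needed to describe the Zariski closure of $S^c$. We then show that, for complete controllability with $k>0$, a restriction $\operatorname{rk}E\le\varrho$ with $\varrho\ge\ell-m$ does not lower the degree. Such restrictions were proposed in the outlook of [Kir20] and studied in [IK23]. The fifth section deals with stabilizability.

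The closest earlier work comes from commutative algebra. Conner, Michałek, Schindler and Szendrői [CMSS23] prove that minors of Sylvester matrices generate the ideal of tuples of scalar polynomials of equal degree with a common root. This is the case $p=1$ with a common degree, where their theorem says more than ours. Ottaviani and Sturmfels [OS13], Sam [Sam11] and Huang [Hua17] study the equations of the Kalman variety, which corresponds to fixing $E=I_n$ and $B$. Letting $E$ vary changes the answer: for one input the Kalman determinant has degree $n(n+1)/2$ in $(A,B)$, whereas (1.2) gives $n^2$.

Sylvester rank tests are classical, and so is the case $q=p+1$, where the exceptional set is a resultant hypersurface [GKZ94, Bus04]. The contribution here consists of the lower bounds for matrices in higher codimension and the optimal certificate for square pencils. I have not found these in the literature.

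## 2 Certificates: definitions and elementary properties

**Definition 2.1 (Certificate).** A *certificate* for $X\subseteq\mathbb C^N$ is a nonzero polynomial that vanishes on $X$. We write $\delta(X)$ for the least degree of a certificate, and $\delta(X,P)$ for the least degree of one that is nonzero at $P$. The value is $\infty$ if no such polynomial exists.

**Remark 2.2.**

(i) Both numbers depend only on the Zariski closure of $X$, and $\delta(X)=\min_P\delta(X,P)$.

(ii) If $X$ and $P$ are real, then real polynomials suffice, since we may take real and imaginary parts.

(iii) Suppose $X$ is invariant under scaling a group of coordinates by nonzero constants. Then the homogeneous components of a certificate with respect to that group also vanish on $X$.

It is convenient to homogenize polynomial matrices.

**Definition 2.3.** Let $1\le p<q$, $r\in\mathbb N^p$ and $c\in\mathbb N^q$. Let $\mathfrak F(r,c)$ be the space of $p\times q$ matrices $P$ with $P_{ij}\in H_{r_i+c_j}$, and put

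$$Z(r,c)=\{P\in\mathfrak F(r,c)\mid \operatorname{rk}P(\xi)<p\text{ for some }\xi\in\mathbb C^2\setminus\{0\}\}.$$

We say that $P$ has *full normal rank* if $\operatorname{rk}P(\xi)=p$ for some $\xi$.

The substitution $(s,t)=(x,1)$ identifies $\mathfrak F(r,c)$ with the polynomial matrices satisfying $\deg P_{ij}\le r_i+c_j$.

**Lemma 2.4.** The set $Z=Z(r,c)$ is an irreducible algebraic variety of codimension at least $q-p$. If some $r_i+c_j$ is positive, then

$$Z^+=\{P\text{ real and of full normal rank}\mid \operatorname{rk}P(\lambda,1)<p\text{ for some }\lambda>0\}$$

is Zariski dense in $Z$.

*Proof.* The set $Z$ is Zariski closed, being the projection of a closed subset of $\mathbb P^1\times\mathfrak F(r,c)$. For $y=(1,y_2,\dots,y_p)^\top$ define the polynomial map

$$\Phi(P,\lambda,y)=P-e_1y^\top P(\lambda,1)\operatorname{diag}(t^{r_1+c_1},\dots,t^{r_1+c_q}).$$

Its image consists of the matrices with $y^\top P(\lambda,1)=0$ for some $\lambda$ and some such $y$.

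This image is dense in $Z$. Indeed, the map $P\mapsto y^\top P(\xi)$ is onto for all nonzero $y$ and $\xi$. So in a relation $y^\top P(\xi)=0$, a small change of $(y,\xi)$ can be compensated by a small change of $P$. Hence $Z$ is irreducible. The image of $\Phi$ is a $p$-parameter union of subspaces of codimension $q$, which gives the codimension bound.

For the last claim, renumber so that $r_1+c_1>0$. Consider the real arguments with $\lambda>0$ at which $\Phi$ has full normal rank. They form an open subset of the real parameter space. The matrix $[\operatorname{diag}(x-1,1,\dots,1),0]$ shows that this subset is nonempty. It is therefore Zariski dense, and $\Phi$ maps it into $Z^+$. ∎

## 3 Rank properties

### 3.1 Sylvester matrices

**Definition 3.1 (Sylvester matrix, index).** For $P\in\mathfrak F(r,c)$ and $\nu\ge1$, let $T_\nu(P)$ be the matrix, in the monomial bases, of

$$\bigoplus_{j=1}^qH_{\nu-1-c_j}\to\bigoplus_{i=1}^pH_{\nu-1+r_i},\qquad v\mapsto Pv.$$

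The *index* $\nu(P)$ is the least $\nu\ge1$ for which $T_\nu(P)$ is surjective, or $\infty$ if there is none.

If $y^\top P(\xi)=0$ with $y,\xi\neq0$, then the nonzero functional $v\mapsto y^\top v(\xi)$ annihilates the image of $T_\nu(P)$. So $\nu(P)=\infty$ on $Z$. If $P\notin Z$, the maximal minors of $P$ have no common zero in $\mathbb P^1$. Their ideal then contains all forms of large degree, and Cramer's rule gives $\nu(P)<\infty$.

The matrix $T_\nu(P)$ is linear in $P$ and has $p\nu+\lvert r\rvert$ rows. Its minors of that order vanish on $Z$. Hence

$$\delta(Z,P)\le p\,\nu(P)+\lvert r\rvert.\tag{3.1}$$

We next compute the smallest index. For a common degree bound this is known [VD18].

**Lemma 3.2.** The minimum of $\nu(P)$ over $\mathfrak F(r,c)$ is

$$\nu_0=\min\Big\{\nu\ge1\ \Big|\ \sum_j(\nu-c_j)_+\ge p\nu+\lvert r\rvert\Big\}.$$

*Proof.* Counting rows and columns gives $\nu(P)\ge\nu_0$. We construct $P$ with $T_\nu(P)$ surjective for $\nu=\nu_0$.

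Put $(s,t)=(x,1)$. The target has the basis $x^ae_i$, $0\le a<\nu+r_i$. List it by increasing $i$, and for fixed $i$ by increasing $a$. The vectors with the same $i$ form *block* $i$. Cut the list into consecutive segments of lengths $w_j=(\nu-c_j)_+$ until it is exhausted. If segment $j$ is empty, let column $j$ of $P$ be zero.

Otherwise let the segment begin with $x^ae_i$, and put $g=r_i+c_j$. Block $i$ then has length $g+w_j$.

- If $a\le g$, let column $j$ be $x^ae_i$. The image then contains the segment.
- If $a>g$, let column $j$ be $x^ge_i+e_{i+1}$, where $e_{p+1}=0$. The segment consists of the *tail* $x^ae_i,\dots,x^{g+w_j-1}e_i$ of block $i$ and, if $i<p$, the *head* $e_{i+1},\dots,x^{a-g-1}e_{i+1}$ of block $i+1$.

In the second case the image contains $x^{g+b}e_i+x^be_{i+1}$ for $0\le b<w_j$. For $b<a-g$, these vectors pair the head of block $i+1$ with vectors of block $i$ that precede its tail. By upward induction on $i$, all basis vectors outside the tails lie in the image. For $b\ge a-g$, they pair the tail of block $i$ with vectors of block $i+1$, or with $0$ if $i=p$. By downward induction, the tails lie in the image as well. ∎

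### 3.2 Full rank

We will show that (3.1) is sharp by placing $P$ in a linear family whose intersection with $Z$ contains an irreducible hypersurface of high degree. That hypersurface is a determinantal resultant in the sense of [Bus04]. We prove directly what we need about it.

**Lemma 3.3 (Resultant).** Let $a\in\mathbb N^{p+1}$ and $\sigma=\lvert a\rvert$. Assume that $\sigma=1$ or that at least two entries of $a$ are positive. Then $\rho_a(M)=\det T_\sigma(M)$ is an irreducible polynomial of degree $p\sigma$ on $\mathfrak F(0,a)$, with zero set $Z(0,a)$.

*Proof.* (A) The matrix $T_\sigma(M)$ is square, because $\sum_j(\sigma-a_j)=p\sigma$. It is singular on $Z(0,a)$. Let $M\notin Z(0,a)$. The signed maximal minors of $M$ have degrees $\sigma-a_j$ and no common zero, so the vector they form generates the kernel of $M$ over $R$. No nonzero multiple of this vector has degrees $\sigma-1-a_j$. Hence $T_\sigma(M)$ is injective.

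Thus the zero set of $\rho_a$ is $Z(0,a)$. By Lemma 2.4, $\rho_a$ is a power of an irreducible polynomial.

(B) If $\sigma=1$, then $\rho_a$ is the determinant of the $p$ constant columns, which is irreducible. Otherwise let $b_0,\dots,b_u$ be the positive entries of $a$, so that $u\ge1$. After reordering the columns, restrict $\rho_a$ to the matrices

$$\operatorname{diag}(I_{p-u},M'),\qquad M'=\begin{bmatrix}\alpha_1&\beta_1&&\\&\ddots&\ddots&\\&&\alpha_u&\beta_u\end{bmatrix},\quad \alpha_i\in H_{b_{i-1}},\ \beta_i\in H_{b_i}.$$

The restriction is $\pm\det T_\sigma(M')$, which is homogeneous of degree $u\sigma$.

The maximal minors of $M'$ are $\alpha_1\cdots\alpha_j\beta_{j+1}\cdots\beta_u$ for $0\le j\le u$. They have a common zero exactly when $\alpha_i$ and $\beta_{i'}$ have one for some $i\le i'$. So the restriction is nonzero, and it is divisible by the classical resultants $\operatorname{Res}(\alpha_i,\beta_{i'})$, $i\le i'$. These are distinct irreducible polynomials, and their degrees add up to

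$$\sum_{0\le j<j'\le u}(b_j+b_{j'})=u\sigma.$$

Hence the restriction is nonconstant and squarefree, and $\rho_a$ is not a proper power. ∎

The next lemma produces the linear family. Its proof uses Macaulay's inverse systems and standard facts on graded resolutions [Eis95].

**Lemma 3.4 (Factorization).** Let $P\in\mathfrak F(0,c)$ and $\nu\ge1$, and suppose that $T_\nu(P)$ is not surjective. Then

$$P=M_0U,\qquad M_0\in\mathfrak F(0,a),\quad U_{ij}\in H_{c_j-a_i},$$

for some $a\in\mathbb N^{p+1}$ with $\lvert a\rvert=\nu+1$ and at least two positive entries.

*Proof.* Choose a nonzero functional $\varphi$ on $H_{\nu-1}^p$ that annihilates the image of $T_\nu(P)$. Extend it by zero to the other degrees of $R^p$. The graded submodule

$$W=\{v\in R^p\mid\varphi(Rv)=0\}$$

contains the columns of $P$.

The quotient $N=R^p/W$ vanishes in degrees at least $\nu$, and $\dim N_{\nu-1}=1$. If $v$ has degree less than $\nu-1$ and $sv,tv\in W$, then $v\in W$. So the elements of $N$ annihilated by both $s$ and $t$ are exactly those of $N_{\nu-1}$. The Koszul complex of $s,t$ now shows that $\operatorname{Tor}_2^R(N,\mathbb C)$ is one-dimensional and lies in degree $\nu+1$.

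Let the columns of $M_0$ be minimal homogeneous generators of $W$, of degrees $a_i$. By Hilbert's syzygy theorem their relations form a free module $F$. Minimality gives $F\otimes_R\mathbb C=\operatorname{Tor}_2^R(N,\mathbb C)$. We obtain an exact sequence

$$0\to R(-\nu-1)\to\bigoplus_iR(-a_i)\xrightarrow{M_0}R^p\to N\to0.$$

Comparing ranks shows that there are $p+1$ generators. Comparing dimensions in a large degree $j$ gives

$$(j-\nu)-\sum_i(j+1-a_i)+p(j+1)=0,$$

that is, $\lvert a\rvert=\nu+1$.

The module $N$ is nonzero and generated in degree $0$, so $\dim W_0\le p-1$. Hence at least two $a_i$ are positive. Expressing the columns of $P$ in the generators gives $U$. ∎

The following proposition is the central lower bound.

**Proposition 3.5 (Least degree at a given matrix).** Assume that

(i) $r=0$, or

(ii) $c=0$ and $r=(1^n,0^m)$ with $n\ge1$.

Then every $P\in\mathfrak F(r,c)\setminus Z$ satisfies

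$$\delta(Z,P)=p\,\nu(P)+\lvert r\rvert.$$

In case (i), if $f$ and its first partial derivatives vanish on $Z$ and $f(P)\ne0$, then $\deg f\ge2p\,\nu(P)$.

*Proof.* Put $\nu=\nu(P)$, and let $f$ be a certificate with $f(P)\ne0$. By (3.1), only the lower bounds remain.

(A) Assume (i) and $\nu\ge2$. Lemma 3.4, applied to $T_{\nu-1}(P)$, gives $P=M_0U$ with $\lvert a\rvert=\nu$. The linear map $M\mapsto MU$ sends $\mathfrak F(0,a)$ into $\mathfrak F(0,c)$, and $Z(0,a)$ into $Z$. So the polynomial $F(M)=f(MU)$ is divisible by $\rho_a$, by Lemma 3.3. Since $F(M_0)\ne0$,

$$\deg f\ge\deg F\ge p\nu.$$

If the derivatives of $f$ also vanish on $Z$, then those of $F$ vanish on $Z(0,a)$. As $\rho_a$ is irreducible, $\rho_a^2$ then divides $F$.

If $\nu=1$, apply the same reasoning to $F(M)=f(MP)$ with $M\in\mathbb C^{p\times p}$, and with $\det M$ in place of $\rho_a$.

(B) Assume (ii). The $m$ constant rows of $P$ are independent. After a constant change of columns,

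$$P=\begin{bmatrix}Q&Q'\\0&I_m\end{bmatrix}.$$

Regard $Q$ as an element of $\mathfrak F(0,(1^{q-m}))$. It has rank $n$ at every point. For $j\ge1$, the map $T_j(P)$ is surjective if and only if $T_{j+1}(Q)$ is, and $T_1(Q)$ has no columns. So $T_\nu(Q)$ is not surjective, and Lemma 3.4 gives $Q=M_0U$ with $\lvert a\rvert=\nu+1$.

If some $a_i\ge2$, then row $i$ of $U$ vanishes, and $Q$ factors through the other $n$ columns of $M_0$. Their degrees have positive sum, so their determinant has a zero in $\mathbb P^1$. This contradicts the rank of $Q$. Hence we may assume $a=(1^{\nu+1},0^{n-\nu})$.

Split $M_0=[G_0,C_0]$, and the rows of $U$ into $U_1,U_2$, accordingly. Consider the linear family

$$\begin{bmatrix}G&C\\Y&0\end{bmatrix}\begin{bmatrix}U_1&0\\0&I_m\\U_2&0\end{bmatrix}\in\mathfrak F(r,0),\tag{3.2}$$

where $G\in H_1^{n\times(\nu+1+m)}$, $C\in\mathbb C^{n\times(n-\nu)}$ and $Y\in\mathbb C^{m\times(\nu+1+m)}$. It passes through $P$ at $G=[G_0,Q']$, $C=C_0$, $Y=[0,I_m]$.

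(C) The left factor in (3.2) induces a map

$$H_{\nu-1}^{\nu+1+m}\oplus H_\nu^{n-\nu}\to H_\nu^n\oplus H_{\nu-1}^m$$

between spaces of dimension $(n+m)\nu+n$. Its determinant $\rho(G,C,Y)$ is homogeneous of degree $n(\nu+1)$ in $(G,C)$ and of degree $m\nu$ in $Y$.

Fix $Y$ of rank $m$, and change the columns of $G$ and $Y$ so that $Y=[0,I_m]$. Up to a nonzero constant, $\rho$ becomes $\rho_a([G_1,C])$, where $G_1$ consists of the first $\nu+1$ columns of $G$. This polynomial is irreducible.

Consequently, in any factorization of $\rho$ into two factors, one factor depends on $Y$ only and has no zero of rank $m$. The matrices $Y$ of smaller rank have codimension at least $2$, so this factor is constant. Thus $\rho$ is irreducible.

If $\rho=0$, then the left factor in (3.2) loses rank at some point. For $\operatorname{rk}Y=m$ this follows from Lemma 3.3, and otherwise it is clear. So the pullback of $f$ to the family (3.2) is a nonzero multiple of $\rho$, and $\deg f\ge(n+m)\nu+n$. ∎

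For the least degree over all matrices, arbitrary row degrees are allowed as well.

**Proposition 3.6 (Least degree of a certificate).** If $r=0$ or $c=0$, then $\delta(Z(r,c))=p\nu_0+\lvert r\rvert$, with $\nu_0$ as in Lemma 3.2.

*Proof.* The upper bound follows from (3.1) and Lemma 3.2. The case $r=0$ follows from Proposition 3.5.

Let $c=0$ and $D=\lvert r\rvert\ge1$, so that $\nu_0=\lceil D/(q-p)\rceil$. By Remark 2.2, it suffices to consider a certificate $f$ that is homogeneous in each column. Order the columns so that these degrees satisfy $m_1\ge\dots\ge m_q$.

Fix the matrix $Q$ of the first $p$ columns so that $f$ remains a nonzero polynomial in the other columns, and so that $\det Q$ has $D$ distinct zeros $\xi_1,\dots,\xi_D$ in $\mathbb P^1$. Both conditions define nonempty Zariski open sets. The zeros are simple, so the left kernel of $Q(\xi_a)$ is spanned by one vector $y_a$. On the space $\bigoplus_iH_{r_i}$, of dimension $D+p$, define $\theta_a(v)=y_a^\top v(\xi_a)$.

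Suppose all $\theta_a(v)$ vanish. The entries of $\operatorname{adj}(Q)v$ are then forms of degree $D$ that vanish at every $\xi_a$. They are constant multiples of $\det Q$, so $v\in Q\mathbb C^p$. Hence the $\theta_a$ are linearly independent. Complete them to a system of coordinates on each of the last $q-p$ columns.

For each $a$, the polynomial $f$ vanishes when $\theta_a$ vanishes on all these columns. So every monomial of $f$ contains, for each $a$, the coordinate $\theta_a$ of one of these columns. This gives $m_{p+1}+\dots+m_q\ge D$. It follows that $m_p\ge m_{p+1}\ge\nu_0$, and therefore $\deg f\ge p\nu_0+D$. ∎

### 3.3 Arbitrary rank

Proposition 3.14 of [Kir20] also covers ranks that are not maximal. For $k\ge1$ put

$$\tau(q,k)=\sum_{i\ge1}(q-ik)_+.$$

By Turán's theorem, this is the least number of edges of a graph on $q$ vertices with no independent set of size $k+1$. We use the algebraic version of this theorem due to Li and Li [LL81], and include a proof.

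**Lemma 3.7 (see [LL81]).** If a nonzero $F\in\mathbb C[z_1,\dots,z_q]$ vanishes whenever $k+1$ of its arguments coincide, then $\deg F\ge\tau(q,k)$.

*Proof.* We use induction on $q$. For $q\le k$ there is nothing to prove. For $q>k$, let $j$ be maximal such that $F$ remains nonzero after identifying some $j$ variables, say the first $j$. Then $1\le j\le k$, and by maximality

$$F(y,\dots,y,z_{j+1},\dots,z_q)=F'(y,z_{j+1},\dots,z_q)\prod_{i>j}(z_i-y).$$

The factor $F'$ vanishes whenever $k+1$ of $z_{j+1},\dots,z_q$ coincide. Fix $y$ so that $F'$ remains nonzero. The induction hypothesis gives

$$\deg F\ge q-j+\tau(q-j,k)\ge q-k+\tau(q-k,k)=\tau(q,k).\qquad∎$$

**Proposition 3.8 (Arbitrary rank).** Let $g\ge1$, $1\le d\le p\le q$ and $k=q-d\ge1$. Let $X_d$ be the set of complex $p\times q$ polynomial matrices of degree at most $g$ with $\operatorname{rk}P(\lambda)<d$ for some $\lambda\in\mathbb C$. Then

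$$(g+1)\,\tau(q,k)\ \le\ \delta(X_d)\ \le\ d\left\lceil\frac{gq}{k}\right\rceil\ <\ 2(g+1)\,\tau(q,k).\tag{3.3}$$

If $g=1$ and $p=q$, then $\delta(X_d)=2\tau(q,k)$.

*Proof.* (A) The first $d$ rows of a matrix in $X_d$ are dependent at some point. Proposition 3.6, with $r=0$ and $c=(g,\dots,g)$, gives the middle inequality.

Write $q=hk+b$ with $0\le b<k$. Then

$$2\tau(q,k)=q(h-1)+b(h+1)\ge q(h-1)+\frac{bq}k=\frac{dq}k.\tag{3.4}$$

Since $d\lceil gq/k\rceil<(g+1)dq/k$, the last inequality in (3.3) follows.

(B) For the lower bound we may assume $p=q$, because a certificate remains one if further rows are added and ignored. Write $P(x)=\sum_{i=0}^gP_ix^i$, and let $f$ be a certificate. Put $w_i=i(i-1)/2$ for $i\in\mathbb Z$, and expand

$$f(\varepsilon^{w_0}P_0,\dots,\varepsilon^{w_g}P_g)=\varepsilon^\kappa f_0(P_0,\dots,P_g)+O(\varepsilon^{\kappa+1}),\qquad f_0\ne0.$$

We claim that $f_0$ vanishes whenever

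$$\operatorname{rk}(P_j+\lambda P_{j+1})<d\quad\text{for some }j<g\text{ and some }\lambda\ne0.\tag{3.5}$$

To see this, put $P_i^\varepsilon=P_i$ for $i\ne j$, and

$$P_j^\varepsilon=P_j-\sum_{i\ne j,j+1}\varepsilon^{w_{i-j}}\lambda^{i-j}P_i.$$

All exponents $w_{i-j}$ in this sum are positive, so $P_j^\varepsilon\to P_j$ as $\varepsilon\to0$. We have $w_i-ij=w_j-j^2+w_{i-j}$. Hence the matrix $\sum_i\varepsilon^{w_i}P_i^\varepsilon x^i$ takes the value

$$\varepsilon^{w_j-j^2}\lambda^j(P_j+\lambda P_{j+1})$$

at $x=\lambda\varepsilon^{-j}$. So it lies in $X_d$, and $f$ vanishes on it. Dividing by $\varepsilon^\kappa$ and letting $\varepsilon\to0$ proves the claim.

(C) Condition (3.5) is invariant under scaling each $P_i$. By Remark 2.2 we may replace $f_0$ with a nonzero component that is homogeneous in every $P_i$.

Fix $i$ and a neighbouring index $i'\in\{0,\dots,g\}$. Fix all coefficients other than $P_i$ so that $P_{i'}$ is invertible and $f_0$ remains nonzero. Diagonalizable matrices are dense. So for some invertible $\Gamma$, the substitution

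$$P_i=P_{i'}\,\Gamma\operatorname{diag}(z_1,\dots,z_q)\,\Gamma^{-1}$$

turns $f_0$ into a nonzero polynomial in $z$. By (3.5) and continuity, this polynomial vanishes whenever $k+1$ of the $z_j$ coincide. Lemma 3.7 shows that $f_0$ has degree at least $\tau(q,k)$ in $P_i$. Summing over $i$ gives the first inequality in (3.3).

(D) Let $g=1$ and $p=q$, and write the pencil as $xE-A$. Fix matrices $C_1\in\mathbb C^{q\times(k-b)}$ and $C_2\in\mathbb C^{q\times b}$. Consider the map

$$(v,u_1,u_2,z)\mapsto(xE-A)v+C_1u_1+EC_2u_2+x^{h-1}AC_2z,$$

where $v,u_1,u_2$ are polynomial vectors with $\deg v<h-1$ and $\deg u_1,\deg u_2<h$, and $z\in\mathbb C^b$. The target is the space of vectors in $\mathbb C[x]^q$ of degree less than $h$. Both spaces have dimension $qh$. By (3.4), the determinant $f(E,A)$ of this map is homogeneous of degree $2\tau(q,k)$.

Suppose $E$ is invertible, and put $J=E^{-1}A$. The surjection $\sum_jx^jy_j\mapsto\sum_jJ^jE^{-1}y_j$ from the target onto $\mathbb C^q$ has as its kernel the vectors $(xE-A)v$. So $f(E,A)\ne0$ if and only if $\mathbb C^q$ is spanned by the columns of

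$$J^jE^{-1}C_1\quad(0\le j<h),\qquad J^jC_2\quad(0\le j\le h).$$

In that case, for every $\lambda$, the $k$ columns of $[E^{-1}C_1,C_2]$ span $\mathbb C^q$ modulo $\operatorname{im}(\lambda I-J)$. Hence $\operatorname{rk}(\lambda E-A)\ge d$.

Thus $f$ vanishes at those points of $X_d$ where $E$ is invertible. These points are dense in $X_d$, as the perturbation $(E+\varepsilon I,A+\varepsilon\lambda I)$ shows.

It remains to choose $C_1,C_2$ with $f\neq0$. Take $E=I$, and let $A$ be nilpotent with $k-b$ Jordan chains of length $h$ and $b$ chains of length $h+1$. Let $C_1$ and $C_2$ consist of the generators of these chains. Then $f(I,A)\ne0$. ∎

**Example 3.9.** The upper bound in (3.3) is attained for $d=p$, and the lower bound is attained for square pencils. For $g=1$, $q=5$ and $d=3$, the least degree is $9$ if $p=3$ and $8$ if $p=5$. So an optimal certificate cannot always be obtained from $d$ of the rows.

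## 4 Controllability of differential-algebraic systems

Let $k=n+m-\ell\ne0$. We identify $(E,A,B)$ with the matrix

$$P=[sE-tA,B]\in\mathfrak F(0,(1^n,0^m))\quad\text{if }k>0,$$

$$P=[sE-tA,B]^\top\in\mathfrak F((1^n,0^m),0)\quad\text{if }k<0.$$

We write $Z$ for the corresponding variety. For $k>0$, the Sylvester matrix has $\nu$ block rows and reads

$$T_\nu(P)=\left[\begin{array}{ccc|cccc}-A&&&B&&&\\E&\ddots&&&B&&\\&\ddots&-A&&&\ddots&\\&&E&&&&B\end{array}\right].$$

For $E=I_n$, block elimination shows that it is surjective if and only if $\operatorname{rk}[B,AB,\dots,A^{\nu-1}B]=n$. So in this case $\nu(P)$ is the controllability index.

### 4.1 Complete, strong and behavioural controllability

We use the controllability concepts only through their algebraic criteria.

**Lemma 4.1 (Algebraic criteria, see [BR13, Corollary 4.3]).** Let $K$ be a matrix with $\operatorname{im}K=\ker E$. The system (1.1) is

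- completely controllable if and only if $\operatorname{rk}[E,A,B]=\operatorname{rk}[E,B]=\operatorname{rk}[\lambda E-A,B]$ for all $\lambda\in\mathbb C$;
- strongly controllable if and only if $\operatorname{rk}[E,A,B]=\operatorname{rk}[E,AK,B]=\operatorname{rk}[\lambda E-A,B]$ for all $\lambda\in\mathbb C$;
- behaviourally controllable if and only if $\operatorname{rk}_{\mathbb R(x)}[xE-A,B]=\operatorname{rk}[\lambda E-A,B]$ for all $\lambda\in\mathbb C$.

In [Kir20] the second criterion is printed without the block $E$ in the middle term. We follow [BR13].

**Proposition 4.2.** If $k>0$, let $S$ be the set of completely, strongly or behaviourally controllable systems. If $k<0$, let $S$ be the set of behaviourally controllable systems. Then every $P\in\Sigma_{\ell,n,m}$ satisfies

$$\delta(S^c,P)=\begin{cases}\ell\,\nu(P),&k>0,\\(n+m)\,\nu(P)+n,&k<0,\end{cases}$$

and $\delta(S^c)$ is given by (1.2).

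*Proof.* Let $P\notin Z$. If $k>0$, all ranks in Lemma 4.1 equal $\ell$. If $k<0$, both ranks in the behavioural criterion equal $n+m$. So $P\in S$.

Let $P\in Z^+$. Then for some $\lambda>0$,

$$\operatorname{rk}[\lambda E-A,B]<\operatorname{rk}_{\mathbb R(x)}[xE-A,B]\le\operatorname{rk}[E,A,B],$$

so $P\notin S$. We have shown that

$$Z^+\subseteq S^c\subseteq Z.\tag{4.1}$$

By Lemma 2.4, the Zariski closure of $S^c$ is $Z$. The first claim now follows from Proposition 3.5 for $P\notin Z$, and both sides are infinite for $P\in Z$. In both cases $\nu_0=\lceil n/\lvert k\rvert\rceil$, so Proposition 3.6 gives (1.2). ∎

### 4.2 The smallest exceptional variety

Let $k>0$. By (4.1), the set $\mathbb V$ of real points of $Z$ is the smallest real algebraic variety that contains $S^c$. To describe it we need the largest finite index.

Let $L_\epsilon=s[I_\epsilon,0]-t[0,I_\epsilon]$ be the Kronecker block of size $\epsilon\times(\epsilon+1)$, where $\epsilon\ge0$.

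**Lemma 4.3.** Let $k>0$, let $P\notin Z$ be real, and put $\nu=\nu(P)$. After real invertible changes of the equations and of the state,

$$P=\operatorname{diag}(L_{\nu-1},I_{\ell+1-\nu})\,U,\qquad U=\begin{bmatrix}[I_\nu,\,0]\\P_2\end{bmatrix}.$$

Here $P_2$ consists of the last $\ell+1-\nu$ rows of $P$, and $U(\xi)$ has full row rank for every $\xi\ne0$. The largest finite index in $\Sigma_{\ell,n,m}$ is $\nu^*=\min\{n,\ell+1\}$.

*Proof.* Change the equations so that $B=\begin{bmatrix}0\\B_1\end{bmatrix}$, with $B_1$ of full row rank. The rows of $sE-tA$ next to the zero block are independent at every point. So their Kronecker form [Gan59, Chapter XII] consists of blocks $L_\epsilon$ only, and it is reached by real transformations.

The map $T_j(P)$ is surjective if and only if $T_j(L_\epsilon)$ is surjective for each block. The kernel of $L_\epsilon$ is generated by one vector of degree $\epsilon$. A dimension count then shows that $T_j(L_\epsilon)$ is surjective exactly for $j\ge\epsilon+1$. Hence $\nu-1$ is the largest $\epsilon$ that occurs.

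Put this block first. This gives the factorization, and $U$ is block triangular with diagonal blocks of full row rank. It also gives $\nu\le\nu^*$. Equality holds for $\operatorname{diag}(L_{\nu^*-1},I_{\ell+1-\nu^*})$, padded with zero columns. The identity block fits into $B$ because $k>0$. ∎

Over $\mathbb R$, every variety is the zero set of a single sum of squares [Kir20, Lemma 2.4]. Part (ii) below shows that, for $k\ge2$, the resulting doubling of the degree cannot be avoided.

**Corollary 4.4.** Let $k>0$.

(i) The variety $\mathbb V$ is the common zero set of polynomials of degree at most $D$ if and only if $D\ge\ell\nu^*$.

(ii) If $k\ge2$, then $\mathbb V$ is the zero set of one real polynomial of degree at most $D$ if and only if $D\ge2\ell\nu^*$.

*Proof.* By the proof of Lemma 4.3, $T_{\nu^*}$ is surjective exactly outside $\mathbb V$. Its minors of order $\ell\nu^*$ give the upper bound in (i), and $\det(T_{\nu^*}T_{\nu^*}^\top)$ gives the upper bound in (ii). For the lower bound in (i), apply Proposition 4.2 to a system of index $\nu^*$.

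Let $k\ge2$, and let $f$ have real zero set $\mathbb V$. By Lemma 2.4, $\mathbb V$ has codimension at least $2$, so its complement is connected. Thus $f$ does not change sign, and its gradient vanishes on $\mathbb V$. By Zariski density, $f$ and its gradient vanish on $Z$. The last assertion of Proposition 3.5 gives $\deg f\ge2\ell\nu^*$. ∎

### 4.3 Systems with a rank bound on $E$

For $\varrho\in\mathbb N$, let $\Sigma^{\le\varrho}$ be the set of triples with $\operatorname{rk}E\le\varrho$. A certificate relative to this set has to vanish at fewer systems, so one might expect it to have lower degree.

**Proposition 4.5.** Let $k>0$ and $\varrho\ge\ell-m$, and let $S$ be the set of completely controllable systems. The least degree of a polynomial that vanishes on $S^c\cap\Sigma^{\le\varrho}$, but not on all of $\Sigma^{\le\varrho}$, is $\ell\lceil n/k\rceil$.

*Proof.* (A) The set $\Sigma^{\le\varrho}$ contains a system of index $\lceil n/k\rceil$. If $m\ge\ell$, take $E=A=0$ and $B=[I_\ell,0]$. If $m<\ell$, take the direct sum of $k$ Kronecker blocks, with $n$ columns in total and sizes as equal as possible, and the input block $I_m$. This gives the upper bound.

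Now let $f$ be a polynomial as in the statement. The set $\Sigma^{\le\varrho}$ is irreducible, since it is parametrized by writing $E$ as a product with inner dimension $\varrho$. It is not contained in $Z$. So $f(P)\ne0$ for some $P\in\Sigma^{\le\varrho}\setminus Z$. It suffices to prove $\deg f\ge\ell\nu$ for $\nu=\nu(P)$. We use the coordinates of Lemma 4.3.

(B) Put $a=(1^{\nu-1},0^{\ell+2-\nu})$. Let $\Delta$ be the diagonal matrix of size $\ell+1$ with $t$ in position $\nu$ and ones elsewhere. Consider the linear family of systems

$$M\Delta U,\qquad M\in\mathfrak F(0,a).$$

It contains $P$, because the last column of $L_{\nu-1}$ is divisible by $t$. So $F(M)=f(M\Delta U)$ is a nonzero polynomial.

The rows of the $E$-coefficient of $M\Delta U$ are linear combinations of $e_1^\top,\dots,e_{\nu-1}^\top$ and of the rows of the $E$-coefficient of $P_2$. These are the rows of $E$. Hence $M\Delta U\in\Sigma^{\le\varrho}$ for real $M$.

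Moreover, $M\Delta U$ and $M\Delta$ have the same rank at every point. By Lemma 4.1, $F(M)=0$ whenever $M$ is real and of full normal rank and $M\Delta$ loses rank somewhere.

(C) Let $\eta(M)$ be the determinant of $M(1,0)$ with column $\nu$ deleted. It is irreducible of degree $\ell$, and $M\Delta$ loses rank at $(1,0)$ when $\eta(M)=0$. The real points are Zariski dense in this hypersurface, and full normal rank is a nonempty open condition on it. Hence $\eta$ divides $F$. This settles the case $\nu=1$.

For $\nu\ge2$, Lemmas 2.4 and 3.3 show that $\rho_a$, of degree $\ell(\nu-1)$, also divides $F$. It is not a constant multiple of $\eta$. For $\nu\ge3$ the degrees differ, and for $\nu=2$ only $\rho_a$ involves column $\nu$. Therefore $\deg f\ge\ell+\ell(\nu-1)=\ell\nu$. ∎

## 5 Stabilizability of differential-algebraic systems

The criteria for complete, strong and behavioural stabilizability are those of Lemma 4.1, with $\lambda$ restricted to $\operatorname{Re}\lambda\ge0$ [BR13, Corollary 4.3]. Although these properties are weaker, their certificates need the same degree.

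**Proposition 5.1.** If $k>0$, let $S$ be the set of completely, strongly or behaviourally stabilizable systems. If $k<0$, let $S$ be the set of behaviourally stabilizable systems. Then $\delta(S^c,P)$ and $\delta(S^c)$ have the values given in Proposition 4.2.

*Proof.* Controllability implies the corresponding kind of stabilizability, so $S^c\subseteq Z$. The systems in $Z^+$ violate the criteria at a positive $\lambda$, so $Z^+\subseteq S^c$. Thus (4.1) holds, and the rest of the proof of Proposition 4.2 applies. ∎

## 6 Outlook

Two cases of [Kir20, Proposition 3.14] are not fully settled here. First, that proposition allows a separate degree bound for every block, whereas Proposition 3.6 requires the bounds to depend only on the row or only on the column. Second, for $d<p$ the estimate (3.3) in general leaves a gap, of a factor smaller than $2$.

It is also natural to ask whether the Sylvester minors generate the ideal of $Z(0,c)$ for $p>1$, as they do for $p=1$ and equal degrees [CMSS23]. Proposition 3.5 gives the set-theoretic part of such a statement in every degree: the certificates of degree at most $D$ have the same common zeros as the Sylvester minors of degree at most $D$.
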